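\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Z}{\mathbb Z}

\title{Two Layers Suffice: Simplifying the Factorization\\ Theorem for Integer Discrete Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a simpler proof that integer discrete flows can factorize every distribution on a finite box in $\Z^d$. The original argument of van den Berg et al.\ is an induction that removes one dimension at a time and uses $2(d-1)$ additive coupling layers. We use two layers in every dimension: the first slides the rows of the box into consecutive intervals, and the second drops them onto a coordinate axis. The proof needs no induction and no digit expansion, yields both lemmas of the original work at once, and requires only one coordinate to be bounded. We also show that two layers are necessary, and that the assumption on the support cannot be removed altogether.
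\end{abstract}

\section{Introduction}
A random vector with independent coordinates can be entropy coded one coordinate at a time, with no need to model context. Integer discrete flows \citep{hoogeboom2019} aim to bring data into such a form with learned bijections of $\Z^d$. \citet{papamakarios2019} observed that bijections of a fixed finite box cannot always produce independent coordinates. The main theoretical result of \citet[Lemmas 1 and 2]{berg2021} is that the obstruction vanishes once the box is placed in the lattice: additive coupling layers can move the whole box onto one axis, where any distribution is a product distribution.

Our aim is to simplify the proof of that result. The original proof merges the last two coordinates, clears one of them by integer division, and repeats with an enlarged number of classes. We observe that the product structure of $(x_2,\dots,x_d)$ is irrelevant. All that matters is that its possible values can be listed, and then one application of two layers finishes the job. We first present this construction, and then show that its depth is optimal.

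\section{Related work}
\textbf{Flexibility of discrete flows:} The closest work is \citet{berg2021}, and we know of no later simplification of their proof. Both the theorem for boxes and the idea of flattening onto an axis are theirs. For a box with $d=2$, our two layers are exactly their base case. What we add is a form of that step which covers all dimensions at once. Flows on a fixed finite alphabet were introduced by \citet{tran2019}, and \citet{elkady2022} showed that compositions of tree-structured permutations realize every permutation of such a domain. \citet{painsky2015} study how close to independence a permutation of a finite domain can get.

\textbf{Reversible computation:} Our second layer clears a value by recomputing it from other data and subtracting it. This is the uncomputation idea of \citet{bennett1973}. A pair of additive layers with complementary splits is the reversible block of \citet{gomez2017}, and \citet{tomczak2020} relates such blocks to reversible logic and to integer discrete flows.

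\textbf{Slides of abelian groups:} The maps $(x,y)\mapsto(x+g(y),y)$ and $(x,y)\mapsto(x,y+h(x))$ were studied before normalizing flows. \citet{abert2002} write every permutation of $\mathbb R^2$ as a composition of 209 of them. For an infinite abelian group $A$, \citet{komjath2002} moves any $S\subseteq A\times A$ in five such steps to a subset of the diagonal that is predetermined by the cardinalities of $S$ and its complement. Taking $A=\Z^{d/2}$, flattening at bounded depth is thus implicit in his work for even $d$. Our proofs use none of the results in this section.

\section{Background: additive coupling layers}
Let $d>1$, and split the coordinates of $\Z^d$ into two nonempty groups $a$ and $b$. An additive coupling layer \citep{dinh2014,hoogeboom2019} is a map
\begin{align}
(\bs x_a,\bs x_b)\mapsto\big(\bs x_a,\ \bs x_b+\lfloor \bs t(\bs x_a)\rceil\big),
\label{eq:layer}
\end{align}
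where $\lfloor\cdot\rceil$ rounds each entry to the nearest integer. It is a bijection of $\Z^d$, undone by subtracting the same translation. As in Lemma 2 of \citet{berg2021}, the split and the function $\bs t$ may be chosen for each layer. Our translations are integer-valued, so rounding has no effect on them. If $F$ is a composition of layers and $\bs y=F(\bs x)$, then bijectivity gives
\begin{align}
p_{\bs x}(\bs x)=p_{\bs y}(F(\bs x)).
\label{eq:change}
\end{align}
We say that $F$ \emph{factorizes} $p_{\bs x}$ if the coordinates of $\bs y$ are independent. We write $[n]=\{0,\dots,n-1\}$ and $[\infty]=\{0,1,2,\dots\}$, and $\delta_{i,j}$ is the Kronecker delta.

\section{Can two coupling layers factorize any distribution on a box?}
\label{sec:two}
In this section we show that they can, beginning with an example. Take a distribution on $\{0,1\}^3$ with masses $p_0,\dots,p_7$. Write it as a table whose columns are indexed by $x_1$ and whose rows are indexed by the four values of $(x_2,x_3)$, with $(0,0)$ on top. Dots stand for zeros:
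\[
\setlength{\arraycolsep}{2pt}
\begin{pmatrix}
p_0&p_1\\ p_2&p_3\\ p_4&p_5\\ p_6&p_7
\end{pmatrix}
\xrightarrow{\text{slide}}
\begin{pmatrix}
p_0&p_1&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot\\
\cdot&\cdot&p_2&p_3&\cdot&\cdot&\cdot&\cdot\\
\cdot&\cdot&\cdot&\cdot&p_4&p_5&\cdot&\cdot\\
\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&p_6&p_7
\end{pmatrix}
\xrightarrow{\text{drop}}
\begin{pmatrix}
p_0&p_1&p_2&p_3&p_4&p_5&p_6&p_7
\end{pmatrix}.
\]
The first move translates each row rigidly, so it is a coupling layer. Afterwards no column contains more than one mass. The second move translates each column rigidly so that its mass lands in row $(0,0)$, and it is a coupling layer too. Neither the number of rows nor their arrangement in the lattice matters, which leads to the following statement.

\begin{thm}
\label{thm:main}
Let $d>1$, let $K$ be a positive integer, let $V\subseteq\Z^{d-1}$ be nonempty, and put $N=K|V|\le\infty$. There are a bijection $f:[K]\times V\to[N]$ and a composition $F$ of two additive coupling layers such that
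\[
F(\bs x)=(f(\bs x),0,\dots,0)\qquad\text{for all }\bs x\in[K]\times V.
\]
The map $F$ factorizes every distribution $p_{\bs x}$ on $[K]\times V$: with $\bs y=F(\bs x)$,
\begin{align}
p_{\bs x}(\bs x)=p_{\bs y}(\bs y)=p_{y_1}(y_1)\prod_{i=2}^d\delta_{y_i,0}.
\label{eq:factor}
\end{align}
\end{thm}

The proof consists of the two moves above and is written out in Appendix~\ref{app:main}. For $K=K^{(1)}$ and $V=[K^{(2)}]\times\dots\times[K^{(d)}]$ we have $N=\prod_iK^{(i)}$. The bijection $f$ together with \eqref{eq:factor} is then Lemma 1 of \citet{berg2021}, and its realization by coupling layers is their Lemma 2. Their induction uses a bound on each of $x_1,\dots,x_{d-1}$, while Theorem~\ref{thm:main} uses a bound on $x_1$ alone. For a $32\times32$ color image, the number of layers falls from 6142 to 2.

Each layer in the original proof reads one coordinate and changes one other. Ours use the vector-valued splits that \eqref{eq:layer} allows. If a layer may change only one coordinate, our second layer can be carried out one coordinate at a time, since its translation depends only on the first coordinate. This gives $d$ layers in place of $2(d-1)$.

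The rows may be taken in any order. Appendix~\ref{app:explicit}, which the proof does not need, shows that one order reproduces the particular bijection of \citet{berg2021}. For that order the first translation is linear, and the second is computed by a ReLU network with $O(\sum_iK^{(i)})$ units.

\section{Can the construction be improved?}
\label{sec:limits}
In this section we ask whether independence could be reached more cheaply by some method other than flattening. Extending the rank-one obstruction of \citet{papamakarios2019}, we find distributions for which there is no other method.

\begin{lemma}
\label{lem:rigid}
Every nonempty $S\subseteq\Z^d$ is the support of a distribution $p_{\bs x}$ with the following property. If $G:S\to\Z^d$ is injective and $G(\bs x)$ has independent coordinates, then at most one of these coordinates is nonconstant.
\end{lemma}

Two nonconstant independent coordinates force a multiplicative relation among four masses, and we rule out all such relations by building the masses from distinct primes. Applying the lemma to a box and to the whole lattice gives the following.

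\begin{cor}
\label{cor:limits}
Let $d>1$.
\begin{enumerate}
\item[(i)] If all $K^{(i)}\ge2$, there is a distribution on $\prod_i[K^{(i)}]$ such that every composition of coupling layers that factorizes it has at least two layers, and at least $d$ layers if each layer changes only one coordinate. Moreover, one output coordinate must take $\prod_iK^{(i)}$ values.
\item[(ii)] There is a distribution on $\Z^d$ that no bijection of $\Z^d$ factorizes.
\end{enumerate}
\end{cor}

Both proofs are in Appendix~\ref{app:limits}. By (i), the two layer counts of Section~\ref{sec:two} and the number of classes are optimal in the worst case. Lemma 2 of \citet{berg2021} takes over the bounded support of their Lemma 1 without restating it, and (ii) shows that some assumption on the support is needed.

\section{Conclusion}
We have reduced the factorization theorem for integer discrete flows to two moves, sliding rows and dropping columns. The argument is the same in every dimension, holds under a weaker assumption than the original, and uses the least possible number of layers. Like the original, it concerns representation only: it allows an arbitrary one-dimensional base distribution on exponentially many classes, and it makes no claim about what training will find. A natural next question is how much depth approximate factorization requires when every output coordinate must have few classes.

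\appendix

\section{Factorization with two layers}
\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
List the countable set $V$ without repetition as $\bs v_0,\bs v_1,\dots$. The intervals $I_j=Kj+[K]$, one for each $\bs v_j$, partition $[N]$. We may therefore define
\[
s(\bs v_j)=Kj,\qquad \bs t(n)=-\bs v_j\ \text{ for }n\in I_j,
\]
and set both functions to zero elsewhere. The first layer is $(u,\bs v)\mapsto(u+s(\bs v),\bs v)$ and the second is $(n,\bs v)\mapsto(n,\bs v+\bs t(n))$. For $u\in[K]$ we have $u+Kj\in I_j$, so their composition $F$ acts by
\[
(u,\bs v_j)\ \longmapsto\ (u+Kj,\ \bs v_j)\ \longmapsto\ (u+Kj,\ \bs 0).
\]
The map $f(u,\bs v_j)=u+Kj$ sends the row $[K]\times\{\bs v_j\}$ bijectively onto $I_j$, so it is a bijection onto $[N]$. Finally, $y_2=\dots=y_d=0$ with probability one, which together with \eqref{eq:change} gives \eqref{eq:factor}.
\end{proof}

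\section{Explicit translations for a box}
\label{app:explicit}
Let $K=K^{(1)}$ and $V=\prod_{i\ge2}[K^{(i)}]$, and put $P_i=\prod_{l<i}K^{(l)}$. Order $V$ by comparing two vectors at the last position where they differ. Exactly $x_iP_i/K$ predecessors of $(x_2,\dots,x_d)$ last differ from it at position $i$. Hence
\[
s(x_2,\dots,x_d)=\sum_{i=2}^dP_ix_i,\qquad f(\bs x)=\sum_{i=1}^dP_ix_i .
\]
Thus $s$ is linear on $V$, and $f$ is the bijection of \citet{berg2021}.

To compute $\bs t(n)=-(x_2,\dots,x_d)$ from $n=f(\bs x)$, let $r_i=\sum_{l\le i}P_lx_l$, so that $r_d=n$. Since $0\le r_{i-1}\le\sum_{l<i}(P_{l+1}-P_l)<P_i$, we have $x_i=\lfloor r_i/P_i\rfloor$. For $i=d,\dots,2$ this gives
\[
x_i=\sum_{k=1}^{K^{(i)}-1}\big(\mathrm{ReLU}(r_i-kP_i+1)-\mathrm{ReLU}(r_i-kP_i)\big),
\qquad r_{i-1}=r_i-P_ix_i,
\]
because the $k$th summand is the indicator of $r_i\ge kP_i$. These equations define a ReLU network with skip connections and at most $2\sum_iK^{(i)}$ hidden ReLU units that agrees with $\bs t$ on $[N]$. The proof of Theorem~\ref{thm:main} uses only the values of $s$ on $V$ and of $\bs t$ on $[N]$, so the linear map and this network can serve as the two translations.

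\section{Lower bounds}
\label{app:limits}
\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Assign distinct primes $q_{\bs x}$ to the points of $S$ and let $p_{\bs x}(\bs x)$ be proportional to $q_{\bs x}^{-2}$, which is summable. Suppose that $G(\bs x)$ has independent coordinates, and that two of them take the values $\alpha_0\ne\alpha_1$ and $\beta_0\ne\beta_1$, respectively, with positive probability. Fix each remaining coordinate at a value of positive probability, and let $m_{kl}$ be the mass of the point obtained by choosing $\alpha_k$ and $\beta_l$. By independence all four masses are positive and $m_{00}m_{11}=m_{01}m_{10}$. Since $G$ is injective, they are the masses of four distinct points of $S$. The four distinct primes of these points then satisfy $q_{00}q_{11}=q_{01}q_{10}$, contradicting unique factorization.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limits}]
(i) Apply Lemma~\ref{lem:rigid} to the box, which has $N=\prod_iK^{(i)}$ points. After a factorizing flow, $d-1$ coordinates are constant, so by injectivity the remaining one takes $N$ values. A coordinate $x_i$ that no layer changes would still take $K^{(i)}$ values, and $1<K^{(i)}<N$. Every coordinate is therefore changed by some layer. This requires $d$ layers if each changes one coordinate, and two layers in any case, because a layer leaves the nonempty group $a$ fixed.

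(ii) Apply Lemma~\ref{lem:rigid} to $S=\Z^d$. The image of this distribution under a bijection of $\Z^d$ again has support $\Z^d$. All of its $d>1$ coordinates are then nonconstant, so they are not independent.
\end{proof}

\end{document}
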